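\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uT}{u_{\scriptscriptstyle T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\rd}{\mathrm{d}}

\title{Resolution and Self-Replication of Standing Pulses in Generic
Neural Networks with Smooth Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what becomes of a localized input in the neural network equation
$u_t=-u+w*f(u)$ on $\R^d$. The connection function $w$ is even, Lipschitz
and integrably decaying. The gain $f$ is smooth, nondecreasing, of bounded
slope and zero below a positive threshold, and it need not saturate. For
almost every $w$, each localized input either dies out, or resolves into
finitely many standing pulses of fixed shape that move apart, or drives
the total firing rate to infinity. For almost every input, the pulses that
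are reached are linearly stable. The third outcome is impossible if the
gain grows slowly enough and, on a wide enough shell, the inhibition is as
strong as the peak excitation. Net dominance of inhibition does not
suffice. For the Guo--Chow gain with a small slope and a large, smoothed
jump, we construct Mexican Hat connections on the line, with an
arbitrarily large ratio of total inhibition to total excitation, for which
an open set of inputs survives and almost every surviving input
self-replicates. The number of pulses tends to infinity while their widths
and heights stay bounded. In the plane, such gains give unbounded
spreading for almost every connection function close to a balanced
difference of Gaussians or of exponentials.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Resolution and Self-Replication of Standing Pulses}{Resolution
and Self-Replication of Standing Pulses}

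\section{Introduction}
\label{sec:intro}

When an animal has to remember a location for a few seconds, a small group
of cortical neurons keeps firing after the stimulus is
gone~\cite{Funahashi}. The usual explanation is that the stimulus pushes a
recurrent network into a localized state that sustains itself~\cite{Wang}.
For this explanation to work, such states must exist, some of them must be
stable, and the activity left by a stimulus must settle on them instead of
spreading. This paper is about the third requirement.

The standard continuum model is
\begin{equation}
\label{eq:field}
\frac{\partial u(x,t)}{\partial t}
=-u(x,t)+\int_{\R^d}w(x-y)f(u(y,t))\,dy ,
\end{equation}
in which $u$ is the synaptic input, $w$ is the connection function, and
the gain $f$ converts input into firing rate. We call the initial state
$u(\cdot,0)$ the \emph{cue}.

Amari~\cite{Amari} took a Heaviside gain and a Mexican Hat connection
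function on the line. When inhibition dominates, that is when $\int w<0$,
he found a stable standing pulse for every sufficiently small positive
threshold. Pulses persist if the step is replaced by a steep enough
sigmoid~\cite{Kishimoto,Oleynik}. Guo and Chow~\cite{GuoI,GuoII} removed
the saturation by using
\begin{equation}
\label{eq:GC}
f(u)=[\alpha(u-\uT)+\beta]\,\Theta(u-\uT),\qquad
w(x)=Ae^{-a|x|}-e^{-|x|},
\end{equation}
where $\Theta$ is the Heaviside function and $A,a>1$. From the pulses of
this network they concluded that memory at low firing rates calls for a
moderate slope $\alpha$ and for dominant inhibition. They also saw that a
pulse can develop a dimple, and that the dimple can sink to the threshold
and cut the pulse in two. This raises the question of whether their two
conditions keep a memory localized, or whether pulses can go on
multiplying.

Much less is known about such dynamical questions. Equation
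(\ref{eq:field}) has a Lyapunov function~\cite{Hopfield,French}, but on
$\R^d$ it may be unbounded below and orbits need not be compact. Da Silva
and Pereira~\cite{daSilva} obtained convergence to the set of equilibria
after inserting an integrable weight, which removes translation
invariance. Faye and Kilpatrick~\cite{Faye} classified unimodal cues for a
purely excitatory network with Heaviside gain; see~\cite{Hu} for a related
nonlocal bistable equation. With lateral inhibition there is no comparison
principle. In the plane, simulations show spots that split over and over
or grow into labyrinths, and the onset has been traced to instabilities of
discs, rings and stripes~\cite{Owen,Doubrovinski,Coombes}. Those
calculations leave open whether the activity eventually settles into some
other shape. In reaction-diffusion systems, self-replication
\cite{Pearson} has been explained by the disappearance of stable
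pulses~\cite{Nishiura,Ei}. We follow that idea. We know of no earlier
proof that replication in a neural network continues forever.

In this paper we treat smooth nondecreasing gains of bounded slope that
vanish below a positive threshold. We show, in any dimension and for
almost every even connection function, that a cue has only three possible
fates. It dies out, it resolves into finitely many standing pulses, or its
total firing rate tends to infinity. Almost no cue reaches an unstable
pulse (Theorem~\ref{th:resolution}). The third fate is excluded if the
gain grows slowly enough and the inhibitory trough is deep and wide enough
(Theorem~\ref{th:confine}).

We then show that a small slope and dominant inhibition do not exclude it.
Take the gain in (\ref{eq:GC}) with $\alpha$ small and $\beta$ large, and
replace $\Theta$ by a smooth sigmoid that is strictly increasing above
threshold. On the line there are Mexican Hats, with any degree of
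inhibitory dominance, for which almost every surviving cue produces a
number of pulses that tends to infinity (Theorem~\ref{th:line} and
Corollary~\ref{cor:examples}). In the plane almost every surviving cue
spreads without bound, for almost every connection function near a
balanced difference of Gaussians or of exponentials
(Theorem~\ref{th:plane}).

\section{Neural network equations}
\label{sec:equations}

We assume throughout that
\begin{enumerate}
\item[(W)] $w$ is even and Lipschitz, and
$|w(x)|+|\nabla w(x)|\le C(1+|x|)^{-d-\sigma}$ almost everywhere, for some
$\sigma>0$;
\item[(F)] $f\in C^\infty(\R)$, $0\le f'\le C$, and $f=0$ on
$(-\infty,\uT]$, where $\uT>0$.
\end{enumerate}
On the line, $w$ is a \emph{Mexican Hat} if $w(0)>0$ and, on $[0,\infty)$,
it decreases to a negative minimum and then increases to zero.

Cues belong to the space $X=C_0(\R^d)$ of continuous functions vanishing
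at infinity, with the supremum norm $\|\cdot\|$. We write $Wv=w*v$,
$v_\pm=\max(\pm v,0)$, and $\langle\cdot,\cdot\rangle$ for the $L^2$
product. The right side of (\ref{eq:field}) is a smooth, globally
Lipschitz vector field on $X$, so it generates a flow $\Phi_t$, $t\in\R$,
of diffeomorphisms.

Let $F(u)=\int_0^uf$. The \emph{total firing rate} and the \emph{energy}
are
\[
M(u)=\int f(u),\qquad
E(u)=\int\big(uf(u)-F(u)\big)-\tfrac12\langle f(u),Wf(u)\rangle .
\]
Near any point of $X$ the integrands are supported in a fixed compact set,
so $M$ and $E$ are smooth. We have
\begin{equation}
\label{eq:dE}
E'(u)\xi=\int f'(u)\,\xi\,\big(u-Wf(u)\big),\qquad
\frac{d}{dt}E(u(t))=-\int f'(u)\,u_t^2 .
\end{equation}

\begin{definition}
{\bf Standing pulse:} A standing pulse is a nonzero $U\in X$ with
$U=Wf(U)$. It is linearly stable if the operator
$L_U\xi=-\xi+W(f'(U)\xi)$ on $X$ has no positive eigenvalue, and unstable
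otherwise.
\end{definition}

No shape is prescribed, so single-, dimple- and multiple-pulses are all
included. Pulses are smooth, by iterating $\nabla U=\nabla w*f(U)$. Put
$b=f'(U)$, which has compact support. The operator $\xi\mapsto W(b\xi)$ is
compact on $X$ and has the same nonzero eigenvalues as the self-adjoint
operator $\sqrt b\,W\sqrt b$ on $L^2$. Hence the spectrum of $L_U$ is
real, and $U$ is linearly stable if and only if
\begin{equation}
\label{eq:stable}
\langle b\xi,W(b\xi)\rangle\le\int b\,\xi^2
\quad\text{for all locally bounded measurable }\xi .
\end{equation}
The right side minus the left side is the second variation of $E$ at $U$.

We now say what ``almost every'' means for cues and for connections. A
\emph{cone} is a nonempty open subset of $X\setminus\{0\}$ that is
invariant under multiplication by positive numbers.

\begin{definition}
{\bf Thin set:} A subset of $X$ is thin if it is a countable union of sets
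$\Sigma_n$ such that $\Sigma_n-\Sigma_n$ misses some cone $\mathcal C_n$.
A property holds for almost every cue if it fails only on a thin set.
\end{definition}

The closure of $\Sigma_n$ meets each line with direction in $\mathcal C_n$
at most once. Thus a thin set is of first category. It is also null for
every Gaussian measure with full support in $X$, including those carried
by smooth functions. Indeed, $\mathcal C_n$ contains a Cameron--Martin
direction, and the conditional measures on lines in that direction have no
atoms.

\begin{lemma}
\label{lem:thin}
Suppose that for each $u\in\Sigma$ there is a cone $\mathcal C$ such that
$u+\xi\notin\Sigma$ for all sufficiently small $\xi\in\mathcal C$. Then
$\Phi_t(\Sigma)$ is thin for every $t$.
\end{lemma}
\begin{proof}
A diffeomorphism preserves the hypothesis, with narrower cones, so we may
take $t=0$. Since $X$ is separable, the cones can be chosen from a
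countable family, and the bounds on $\|\xi\|$ from the numbers $1/n$.
Group the points of $\Sigma$ by these two choices, and cut each group into
countably many sets of diameter less than $1/n$. \qquad
\end{proof}

A \emph{probe} is a sequence $g_0,g_1,\dots$ of even functions in
$C_c^\infty(\R^d)$ whose span is dense among the even functions in $L^2$,
with $g_0\ge0$, $g_0(0)>0$ and
$\sum_i(|g_i|+|\nabla g_i|)\le e^{-|x|}$. Set
\[
w_s=w+\sum_i s_ig_i ,
\]
where the $s_i$ are independent and uniformly distributed on $[-1,1]$. A
property holds for \emph{almost every connection function} if, for every
$w$ satisfying (W) and every probe, it holds for $w_s$ with probability
one. This is a form of prevalence~\cite{Hunt}. By shrinking the $g_i$ we
can make $w_s-w$ smooth and smaller, together with its first two
derivatives, than any given positive continuous function. For $d\ge2$ the
perturbation need not be radially symmetric.

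\section{Resolution into standing pulses}
\label{sec:resolution}

Given a probe, let
\[
q_i(u)=\langle f(u),g_i*f(u)\rangle ,
\]
and let $V_{N,i}$ be the set of all numbers $q_i(U_1)+\dots+q_i(U_N)$,
where $U_1,\dots,U_N$ are standing pulses. We call the network
\emph{regular} if, for some probe, every $V_{N,i}$ has Lebesgue measure
zero. For example, a network with only countably many pulses up to
translation is regular.

\begin{definition}
{\bf Resolution:} A cue resolves into the standing pulses $U_1,\dots,U_N$,
$N\ge1$, if there are centers $x_j(t)$, of class $C^1$ for large $t$, such
that as $t\to\infty$
\[
\Big\|u(t)-\sum_{j=1}^NU_j(\cdot-x_j(t))\Big\|\to0,\qquad
\dot x_j(t)\to0,\qquad |x_i(t)-x_j(t)|\to\infty\quad(i\ne j).
\]
It dies out if $\|u(t)\|\to0$.
\end{definition}

\begin{theorem}
\label{th:resolution}
Assume {\rm(W)} and {\rm(F)}, in any dimension $d\ge1$.
\begin{enumerate}
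\item[\rm(a)] For each gain, the network is regular for almost every
connection function.
\item[\rm(b)] In a regular network, every cue either dies out, or resolves
into standing pulses, or satisfies $M(u(t))\to\infty$.
\item[\rm(c)] In any network, the cues that resolve into pulses of which
at least one is unstable form a thin set.
\end{enumerate}
\end{theorem}

\subsection{Strategy of the proof}

Unless $M\to\infty$, the energy forces the motion to slow down.
Concentration-compactness~\cite{Lions} then produces pulses along
sequences of times, as it does for parabolic equations~\cite{Feireisl}.
The difficulty is that the solution might creep forever along a continuum
of pulses. The unstable directions would then keep changing, and
instability would not imply escape. We rule this out with two facts. For
almost every $w$, Sard's theorem makes the autocorrelation of the firing
rate constant along such a continuum. On the other hand, a compactly
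supported function with a fixed autocorrelation can only be deformed
continuously by translating it. Once the shapes converge, an invariant
cone gives (c).

\subsection{Almost every network is regular}

\begin{lemma}
\label{lem:sard}
Let $\mathcal E$, $q$ and $\varsigma$ be smooth functions on a second
countable manifold of finite dimension $n$. If the one-form
$\omega=\rd\mathcal E+\frac12q\,\rd\varsigma$ vanishes at every point of a
set $Z$, then the image of $Z$ under $(\varsigma,q)$ has measure zero in
$\R^2$.
\end{lemma}
\begin{proof}
This is clear for $n\le1$, and we use induction. In a chart, write
$\omega=\sum\omega_j\,\rd y_j$. At a point where all the gradients
$\nabla\omega_j$ vanish, $\rd q\wedge\rd\varsigma=2\,\rd\omega=0$. Such
points are critical for $(\varsigma,q)$, so their image is null by Sard's
theorem. Near any other point of $Z$, the set $Z$ lies in a smooth
hypersurface $\{\omega_j=0\}$, to which the inductive hypothesis applies.
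Countably many hypersurfaces suffice. \qquad
\end{proof}

\emph{Proof of Theorem~{\rm\ref{th:resolution}(a)}.}
Fix $N$, $i$, and all the parameters except $\varsigma=s_i$. On
$X^N\times\R$ let $\mathcal E=\sum_jE(u_j)$, computed with the connection
function $w_s$, and let $q=\sum_jq_i(u_j)$. Let $Z$ be the zero set of the
smooth map
\[
G(u_1,\dots,u_N,\varsigma)=\big(u_j-w_s*f(u_j)\big)_{j=1}^N .
\]
Since $\partial\mathcal E/\partial\varsigma=-q/2$, equation (\ref{eq:dE})
shows that $\rd\mathcal E+\frac12q\,\rd\varsigma$ vanishes at the points
of $Z$. At such a point the derivative of $G$ is Fredholm. If $P$ is a
projection onto its range, then $\{PG=0\}$ is locally a smooth manifold of
finite dimension that contains $Z$. Countably many of these manifolds
cover $Z$, so $(\varsigma,q)(Z)$ is null by Lemma~\ref{lem:sard}.

The set of pairs $(s,y)$ such that $y\in V_{N,i}$ for the connection
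function $w_s$ is a continuous image of a Borel subset of
$X^N\times[-1,1]^{\mathbb N}$. It is therefore analytic, and hence
measurable. We have shown that its sections in the variables $(s_i,y)$ are
null. By Fubini's theorem, $V_{N,i}$ is null for almost every $s$. There
are only countably many pairs $(N,i)$. \qquad\endproof

\subsection{Convergence of the pulse shapes}

\begin{lemma}
\label{lem:slow}
If $\liminf_{t\to\infty}M(u(t))<\infty$, then $\|u_t(t)\|\to0$.
\end{lemma}
\begin{proof}
Since $uf(u)\ge F(u)$, we have $E\ge-\frac12\|w\|M^2$. The energy is
nonincreasing, so it is bounded below, and
$\mathcal D(t)=\int f'(u)u_t^2$ is integrable on $(0,\infty)$.
Differentiating (\ref{eq:field}) gives $u_{tt}=-u_t+W(f'(u)u_t)$. By the
Cauchy--Schwarz inequality the last term has norm at most
$C\mathcal D^{1/2}$. Hence
\[
\|u_t(t)\|\le e^{-t}\|u_t(0)\|
+C\int_0^te^{t'-t}\mathcal D(t')^{1/2}\,dt',
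\]
and the right side tends to zero. \qquad
\end{proof}

\begin{lemma}
\label{lem:decompose}
Suppose that $\|u_n-Wf(u_n)\|\to0$ and that $q_0(u_n)$ is bounded. Then
$M(u_n)$ is bounded. Along a subsequence, there are standing pulses
$U_1,\dots,U_N$, $N\ge0$, and points $x_j^n$ whose mutual distances tend
to infinity, such that
\[
\Big\|u_n-\sum_jU_j(\cdot-x_j^n)\Big\|\to0,\qquad
q_i(u_n)\to\sum_jq_i(U_j)\quad\text{for every }i .
\]
\end{lemma}
\begin{proof}
Tile $\R^d$ by equal cubes $Q$, so small that $g_0(x-y)\ge g_0(0)/2$ for
$x,y\in Q$. Let $m_Q=\int_Qf(u_n)$, so that $\sum m_Q^2\le Cq_0(u_n)$. By
(W), the numbers $\sup_Q|Wf(u_n)|$ are bounded by the discrete convolution
of $(m_Q)$ with a fixed summable sequence. The sum of their squares is
therefore also at most $Cq_0(u_n)$. For large $n$ it follows that only a
bounded number of cubes meet $\{u_n\ge\uT/2\}$, and then that $M(u_n)$ is
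bounded.

Along a subsequence, these cubes fall into $N$ groups of bounded diameter
whose mutual distances tend to infinity. Choose $x_j^n$ in the $j$th
group. The functions $Wf(u_n)$ are uniformly bounded and uniformly
Lipschitz, so we may assume that $u_n(\cdot+x_j^n)\to U_j$ locally
uniformly. The part of $f(u_n)$ carried by the $j$th group, translated by
$-x_j^n$, is supported in a fixed ball and converges uniformly to
$f(U_j)$. Applying $W$ shows that $U_j=Wf(U_j)$ and gives the first limit.
The second follows because $g_i$ has compact support. Finally $U_j\ne0$,
because it reaches $\uT/2$. \qquad
\end{proof}

The \emph{autocorrelation} of $r$ is the even function
$C_r(z)=\int r(x+z)r(x)\,dx$. Since $q_i(u)=\int g_i\,C_{f(u)}$, the
numbers $q_i(u)$ determine $C_{f(u)}$. The next lemma rests on the
classical description of the phase retrieval problem by the zeros of an
entire function~\cite{Walther}.

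\begin{lemma}
\label{lem:phase}
Let $\mathcal K$ be a connected subset of $X$ whose elements are
nonnegative, nonzero, supported in a common ball, and have center of mass
$0$. If they all have the same autocorrelation, then $\mathcal K$ has at
most one element.
\end{lemma}
\begin{proof}
Fix a unit vector $e$. For $r\in\mathcal K$ the function
$h_r(\zeta)=\int r(x)e^{-i\zeta e\cdot x}dx$ is entire of exponential
type, and $H(\zeta)=h_r(\zeta)h_r(-\zeta)$ does not depend on $r$. Since
$H(0)>0$, the zeros of $H$ are isolated, and they include those of $h_r$.
By the argument principle, the order of $h_r$ at each zero of $H$ is a
continuous function of $r$, and so is constant on $\mathcal K$. Hadamard's
factorization theorem gives $h_r/h_{\tilde r}=e^{c_0+c_1\zeta}$ for
$r,\tilde r\in\mathcal K$. Since $h_r(0)=H(0)^{1/2}$ and $h_r'(0)=0$, the
quotient is $1$. As $e$ is arbitrary, $r$ and $\tilde r$ have the same
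Fourier transform. \qquad
\end{proof}

\emph{Proof of Theorem~{\rm\ref{th:resolution}(b)}.}
Suppose that $M(u(t))$ does not tend to infinity. By
Lemma~\ref{lem:slow}, $\|u-Wf(u)\|\to0$.

\emph{Step 1: the pulses have bounded size.}
The limit points of $q_0(u(t))$ form an interval in $[0,\infty]$. It
contains a finite point, because $q_0\le\|g_0\|M^2$. By
Lemma~\ref{lem:decompose}, its finite points lie in the null set
$\{0\}\cup\bigcup_NV_{N,0}$. Hence $q_0(u(t))$ has a finite limit,
$M(u(t))$ is bounded, and Lemma~\ref{lem:decompose} applies to every
sequence $t_n\to\infty$. The same argument now shows that every
$q_i(u(t))$ converges. Thus the function $\sum_jC_{f(U_j)}$ is the same
for all the families of pulses obtained from such sequences.

If this function is zero, then always $N=0$ and the cue dies out. Suppose
that it is not. It has compact support and its terms are nonnegative, so
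the supports of all the $f(U_j)$ that occur have uniformly bounded
diameter. The rates $M(U_j)$ are bounded too, and $U_j=Wf(U_j)$. Hence
there is an $R$ such that all the sets $\{U_j\ge\uT/2\}$ have diameter at
most $R$.

\emph{Step 2: the pulses can be followed in time.}
Every pulse satisfies $\uT<\max U\le\|w\|M(U)$. Applying
Lemma~\ref{lem:decompose} to arbitrary sequences of times, we see that for
large $t$ the set $\{f(u(t))>0\}$ is a finite union of clusters. Each has
diameter at most $R$ and carries a firing rate of at least
$\mu=\uT/(2\|w\|)$. The distances between clusters exceed $4R$ and tend to
infinity with $t$.

Fix a large time $t_0$, pick a point in each cluster, and draw the balls
of radius $2R$ about these points. For $t$ near $t_0$ the points remain
active, so each ball contains exactly one cluster. The firing rate outside
the balls is less than $\mu$, so there is no other cluster. The number $N$
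of clusters is therefore eventually constant, and
$f(u(t))=\sum_jr_j(t)$, where $r_j(t)$ is carried by one cluster and is
continuous in $t$. Locally in time, $r_j$ is the restriction of $f(u)$ to
a fixed ball. Its center of mass $x_j(t)$ is thus $C^1$, and
$|\dot x_j|\le C\|u_t\|\to0$.

\emph{Step 3: each shape converges.}
By Lemma~\ref{lem:decompose}, the curve $r_j(t)(\cdot+x_j(t))$ is
precompact in $X$, and its limit points have the form $f(U)$ with $U$ a
standing pulse. They form a connected set $\mathcal K_j$. On this set the
continuous function $r\mapsto\int g_iC_r$ takes values in the null set
$V_{1,i}$, so it is constant. By Lemma~\ref{lem:phase}, $\mathcal K_j$ is
a single point $f(U_j)$. Since $u=\sum_jWr_j+o(1)$, the cue resolves into
$U_1,\dots,U_N$. \qquad\endproof

\subsection{Unstable pulses are avoided}

We adapt the invariant cone method~\cite{Bates} to a family of drifting
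pulses. Fix pulses $\bU=(U_1,\dots,U_N)$, at least one of which is
unstable. For $\bx=(x_1,\dots,x_N)$ let $U_\bx=\sum_jU_j(\cdot-x_j)$. We
say that $\bx$ is \emph{$\delta$-spread} if $|x_i-x_j|\ge1/\delta$ for
$i\ne j$.

Let $b_j=f'(U_j)$ and $L_j=L_{U_j}$. The spectral projection onto the
positive eigenvalues of $L_j$ is the finite, possibly empty, sum
\begin{equation}
\label{eq:proj}
P_j\xi=\sum_l\langle b_j\phi_{jl},\xi\rangle\,\phi_{jl},
\end{equation}
where the eigenfunctions $\phi_{jl}$ are orthonormal for the weight $b_j$.
Put $\Pi=\max_j\|P_j\|$, $\xi^j=\xi(\cdot+x_j)$, and
\[
p_\bx(\xi)=\max_j\|P_j\xi^j\|,\qquad
\mathcal C_\bx=\{\xi\in X:\ p_\bx(\xi)>\tfrac12\|\xi\|\}.
\]
The set $\mathcal C_\bx$ contains a translate of an unstable
eigenfunction, so it is a cone.

\begin{lemma}
\label{lem:cone}
There are $\tau,\delta>0$, depending on $\bU$, with the following
property. Let $\bx$ be $\delta$-spread, $|\bx'-\bx|\le\delta$ and
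$\|u-U_\bx\|\le\delta$. If $\xi\in\mathcal C_\bx$ and $\|\xi\|\le\delta$,
then $\xi_+=\Phi_\tau(u+\xi)-\Phi_\tau(u)$ satisfies
\[
\xi_+\in\mathcal C_{\bx'},\qquad p_{\bx'}(\xi_+)\ge7p_\bx(\xi).
\]
\end{lemma}
\begin{proof}
The operator $e^{tL_j}$ expands the range of $P_j$ exponentially. On the
kernel of $P_j$ its spectral radius is at most $1$, so there it grows
subexponentially. We can therefore fix $\tau$ and $\Gamma\ge1$ such that
$T_j=e^{\tau L_j}$ satisfies
\[
\|T_jP_j\chi\|\ge8\Gamma\|P_j\chi\|,\qquad
\|T_j(1-P_j)\chi\|\le\Gamma\|\chi\|\qquad(\chi\in X).
\]

Below, $o(1)$ tends to zero with $\delta$, uniformly in the other data. We
have $\|U_\bx-Wf(U_\bx)\|=o(1)$, so the solutions starting at $u$ and
$u+\xi$ stay within $o(1)$ of $U_\bx$ for $0\le t\le\tau$. Their
difference $\chi$ solves
\begin{equation}
\label{eq:difference}
\chi_t=-\chi+W(\tilde b\chi),\qquad
\Big\|\tilde b(t)-\sum_jb_j(\cdot-x_j)\Big\|=o(1),
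\end{equation}
where $\tilde b$ is the average of $f'$ between the two solutions. Let
$\zeta_j(t)=(e^{tL_j}\xi^j)(\cdot-x_j)-e^{-t}\xi$. Since $b_j$ has compact
support, variation of constants gives
$|\zeta_j(x,t)|\le C\|\xi\|(1+|x-x_j|)^{-d}$ for $t\le\tau$. Hence
$e^{-t}\xi+\sum_j\zeta_j$ solves (\ref{eq:difference}) up to an error
$o(1)\|\xi\|$. By Gronwall's inequality,
\begin{equation}
\label{eq:approx}
|\xi_+(x)-(T_j\xi^j)(x-x_j)|\le o(1)\|\xi\|
\quad\text{if $x_j$ is a center nearest to $x$.}
\end{equation}

Let $\Lambda=\max_j\|T_jP_j\xi^j\|$. Then
$\Lambda\ge8\Gamma p_\bx(\xi)\ge4\Gamma\|\xi\|$, and (\ref{eq:approx})
gives
\[
\|\xi_+\|\le\Lambda+(\Gamma+o(1))\|\xi\|\le(\tfrac54+o(1))\Lambda .
\]
By (\ref{eq:proj}), $P_j$ only sees the support of $b_j$, and shifting its
argument by at most $\delta$ changes it by $o(1)$ in operator norm. Thus
(\ref{eq:approx}) also gives $p_{\bx'}(\xi_+)\ge(1-o(1))\Lambda$. Both
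claims follow for small $\delta$. \qquad
\end{proof}

\emph{Proof of Theorem~{\rm\ref{th:resolution}(c)}.}
Let $\Sigma(\bU)$ be the set of $u\in X$ for which there are
$\delta$-spread points $\bx^0,\bx^1,\dots$ such that, for all $n\ge0$,
\[
|\bx^{n+1}-\bx^n|\le\delta,\qquad
\|\Phi_{n\tau}u-U_{\bx^n}\|\le\delta,\qquad
\|\Phi_{(n+1)\tau}u-\Phi_{n\tau}u\|\le\frac{\delta}{5\Pi}.
\]
Take such a $u$, and take $\xi\in\mathcal C_{\bx^0}$ with
$\|\xi\|\le\delta$. Put $\xi_n=\Phi_{n\tau}(u+\xi)-\Phi_{n\tau}u$. By
Lemma~\ref{lem:cone}, $p_{\bx^n}(\xi_n)$ grows geometrically as long as
$\|\xi_n\|\le\delta$. So there is a first $n$ with $\|\xi_{n+1}\|>\delta$.
Applying the lemma at that step with $\bx'=\bx=\bx^n$ gives
\[
\Pi\,\|\xi_{n+1}-\xi_n\|\ge p_\bx(\xi_{n+1})-p_\bx(\xi_n)
\ge\tfrac67\,p_\bx(\xi_{n+1})>\tfrac37\,\delta .
\]
If $u+\xi$ belonged to $\Sigma(\bU)$, the left side would be at most
$\frac25\delta$. Hence $u+\xi\notin\Sigma(\bU)$, and
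$\bigcup_{m\in\mathbb N}\Phi_{-m}\Sigma(\bU)$ is thin by
Lemma~\ref{lem:thin}.

This set contains every cue that resolves into pulses
$\tilde U_1,\dots,\tilde U_N$ with $\sum_j\|\tilde U_j-U_j\|<\delta$.
Since $X^N$ is separable, countably many such neighborhoods cover all
families of $N$ pulses with an unstable member. Taking the union over $N$
completes the proof. \qquad\endproof

\section{Confinement by deep inhibition}
\label{sec:confine}

If the inhibition at some distance is as strong as the peak excitation,
two neurons at that distance cannot both receive positive recurrent input.
This is a continuum version of the forbidden sets of~\cite{Hahnloser}.
Activity cannot jump across the forbidden distances, so the number of its
separate sites cannot increase.

\begin{theorem}
\label{th:confine}
Assume {\rm(W)}, {\rm(F)} and
$\|w_+\|_1\limsup_{u\to\infty}f(u)/u<1$. Suppose that for some
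$x_0,\rho>0$,
\begin{equation}
\label{eq:deep}
w(x)\le0\ \text{ for }|x|\ge x_0,\qquad
w(x)\le-\sup w\ \text{ for }\rho\le|x|\le\rho+3x_0 .
\end{equation}
Then $M(u(t))$ is bounded for every cue. If the network is also regular,
every cue dies out or resolves into standing pulses, and almost every cue
dies out or resolves into linearly stable ones.
\end{theorem}
\begin{proof}
Write $u(t)=e^{-t}u(0)+h(t)$, where
\[
h=Wv,\qquad v(t)=\int_0^te^{t'-t}f(u(t'))\,dt'\ge0 .
\]
Let $\ell=\rho+x_0$ and suppose that $\ell\le|x-y|\le\ell+x_0$. Then
$w(x-z)+w(y-z)\le0$ for every $z$. Indeed, if one term is positive, the
argument of the other lies in the shell in (\ref{eq:deep}). So $h(x,t)$
and $h(y,t)$ are never both positive.

Call a finite set \emph{admissible at time $t$} if $h(\cdot,t)>0$ on it
and its points are at least $\ell$ apart. They are then more than
$\ell+x_0$ apart. Let $n(t)$ be the largest size of an admissible set. It
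is finite, because $h(\cdot,t)\le0$ at distances greater than $x_0$ from
the compact support of $v(t)$.

Choose $t_0\ge0$ with $e^{-t_0}\|u(0)\|\le\uT/2$. We claim that
$n(t_1)\ge n(t_2)$ for $t_0\le t_1<t_2$. After subdividing, we may assume
that any two values of $h$ on $[t_1,t_2]$ differ by less than $\uT/2$ in
norm. Take a set that is admissible at $t_2$, and suppose that one of its
points has $h(x,t_1)\le0$. Since $h_t=-h+Wf(u)$, we have $Wf(u)(x,t)>0$ at
some $t\in[t_1,t_2]$. So there is a point $y$ with $|y-x|<x_0$ and
$u(y,t)>\uT$. Then $h(y,t)>\uT/2$, and $h(y,\cdot)$ is positive at both
$t_1$ and $t_2$. Replacing $x$ by $y$ keeps all distances above $\ell$, so
the set is still admissible at $t_2$. Repeating this for one point at a
time produces a set of the same size that is admissible at $t_1$. This
proves the claim.

For $t\ge t_0$ the set $\{u>\uT\}$ lies in $\{h>0\}$, which is covered by
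$n(t_0)$ balls of radius $\ell$. Moreover $f(u)\le cu_++C$ with
$c\|w_+\|_1<1$, so $\sup_xu$ is bounded by Gronwall's inequality. Thus
$M(u(t))$ is bounded, and the rest is Theorem~\ref{th:resolution}. \qquad
\end{proof}

For the connection function in (\ref{eq:GC}), $\sup w=A-1$ and $w$ changes
sign at $|x|=\ln A/(a-1)$. Condition (\ref{eq:deep}) holds with strict
inequalities for any $a>1$ when $A$ is close to $1$ (take $\rho=1$), and
for any $A<2$ when $a$ is large (take $\rho=a^{-1/2}$). It then holds for
all $w_s$ if the probe is small enough.

\section{Self-replication and spreading}
\label{sec:replication}

We now take the gain in (\ref{eq:GC}) with the step smoothed:
\begin{equation}
\label{eq:gain}
f(u)=[\alpha(u-\uT)+\beta]\,S(u-\uT),\qquad\alpha\ge0,\quad\beta>0 .
\end{equation}
Here $S$ is any smooth function such that $S=0$ on $(-\infty,0]$, $S'>0$
on $(0,\infty)$, $S(\infty)=1$, $zS'(z)$ is bounded, and $S(z)/S'(z)\to0$
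as $z\downarrow0$. An example is the sigmoid $S(z)=e^{-\kappa/z^2}$
of~\cite{LTGE}, which approaches $\Theta$ as $\kappa\to0$. The gain
(\ref{eq:gain}) satisfies (F). We fix $S$, $\uT$ and $\alpha$, and let
$\beta$ be large.

The connection function will be $w=w_*+g$, where $w_*$ is balanced, that
is $\int w_*=0$. On the line we use an average of balanced differences of
exponentials,
\begin{equation}
\label{eq:wline}
w_*(x)=\int_0^1\big(e^{-|x|}-\nu^2e^{-\nu^2|x|}\big)\,d\nu .
\end{equation}
We count pulses in a way that ignores small ripples near threshold. Let
$\mathcal N(t)$ be the number of components of $\{x:u(x,t)>\uT/2\}$ on
which $u$ somewhere exceeds $\uT$. This number is finite.

\begin{theorem}
\label{th:line}
Let $d=1$, let $w_*$ be given by {\rm(\ref{eq:wline})}, and let $f$ be
given by {\rm(\ref{eq:gain})} with $\alpha\le1/4$. For every sufficiently
large $\beta$ there are $\eta,R_0>0$ with the following property. Suppose
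that $w=w_*+g$ satisfies {\rm(W)}, is $C^2$ on $[0,\infty)$ with
$w''+w'>0$ there, and
\begin{equation}
\label{eq:gline}
\|g_+\|_1+\sup_{x\ne0}\big(|g(x)|+(1+|x|)^{3/2}|g'(x)|\big)\le\eta .
\end{equation}
\begin{enumerate}
\item[\rm(a)] Every standing pulse is unstable, and there is a nonempty
open set of cues that do not die out.
\item[\rm(b)] For every cue and all large $t$, we have $f(u)\le2\beta$,
and the components of $\{u>\uT/2\}$ have length at most $2R_0$.
\item[\rm(c)] If the network is regular, then almost every cue either dies
out or satisfies $\mathcal N(t)\to\infty$.
\end{enumerate}
\end{theorem}

Condition (\ref{eq:gline}) does not restrict $\|g_-\|_1$, so any total
amount of inhibition can be added.

\begin{corollary}
\label{cor:examples}
Let $f$ be as in Theorem~{\rm\ref{th:line}}, with $\beta$ large, and let
$K>0$. There is an exponentially decaying Mexican Hat with
$\int w_->K\int w_+$ for which the network is regular and {\rm(a)--(c)}
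hold.
\end{corollary}

In the plane the usual connection functions already fail. Let
\begin{equation}
\label{eq:wplane}
w_*(x)=a^2J(ax)-J(x),\qquad a>1,\qquad
J(x)=e^{-|x|}\ \text{ or }\ J(x)=e^{-|x|^2}.
\end{equation}
The first choice is the planar balanced case $A=a^2$ of (\ref{eq:GC}).

\begin{theorem}
\label{th:plane}
Let $d=2$, let $w_*$ be given by {\rm(\ref{eq:wplane})}, and let $f$ be
given by {\rm(\ref{eq:gain})} with $\alpha\|w_*\|_1<1$. For every
sufficiently large $\beta$ there are $\eta,R_0>0$ with the following
property. Suppose that $w=w_*+g$, where $g$ is even, continuous, $C^2$
away from $0$, and
\begin{equation}
\label{eq:gplane}
|g|+|\nabla g|+|x|\,|\nabla^2g|\le\eta\,(1+|x|)^{-4}.
\end{equation}
\begin{enumerate}
\item[\rm(a)] Every standing pulse, of any shape, is unstable, and there
is a nonempty open set of cues that do not die out.
\item[\rm(b)] For every cue and all large $t$, we have $f(u)\le2\beta$,
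and $\{u>\uT/2\}$ contains no disc of radius $R_0$.
\item[\rm(c)] If the network is regular, then for almost every cue either
the cue dies out or the area of $\{u>\uT\}$ tends to infinity.
\end{enumerate}
\end{theorem}

This includes connection functions with $\int w$ slightly negative.

We prove the two theorems together. A pulse whose neurons are driven far
up the sigmoid lowers its energy by expanding or, in the plane, by
elongating. A stable pulse must therefore keep most of its activity at
inputs comparable to $\uT$. At those inputs the gain is too steep for
stability.

In both cases $w_*$ satisfies (W), $w_*(0)>0$ and $\alpha\|w_*\|_1<1$. On
the line the last inequality holds because $\|w_*\|_1<4$. We take $\eta$
so small that
\begin{equation}
\label{eq:gsmall}
|g|\le\frac1\beta,\qquad|\nabla g|\le(1+|x|)^{-d-1/2},\qquad
\|g_+\|_1\le\frac{\uT}{16\beta}.
\end{equation}
Unless we say otherwise, constants depend only on $w_*$, $S$, $\uT$ and
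$\alpha$.

\subsection{Bounds on height and width}

\begin{lemma}
\label{lem:bounds}
There is a constant $\vartheta<1$ and, for each large $\beta$, a radius
$R_0$ independent of $g$, such that for every solution and all large $t$
\[
\alpha u\le\vartheta\beta,\qquad f(u)\le2\beta S(u-\uT),
\]
and the mean of $u$ over every ball of radius $R_0$ is less than $\uT/2$.
In particular this holds for every standing pulse.
\end{lemma}
\begin{proof}
Since $\int w_*=0$, we have $\|w_+\|_1\le\frac12\|w_*\|_1+\|g_+\|_1$. So
$\alpha\|w_+\|_1\le\gamma$ for large $\beta$, with a constant
$\gamma<1/2$. The function $m(t)=\sup_xu\ge0$ satisfies
\[
m(t)\le e^{-t}m(0)+\|w_+\|_1\int_0^te^{t'-t}(\alpha m(t')+\beta)\,dt' .
\]
Hence $\limsup\alpha m\le\gamma\beta/(1-\gamma)$. The first two bounds
follow, from some time $t_1$ on, for any $\vartheta$ between
$\gamma/(1-\gamma)$ and $1$.

For a ball $\mathcal B$, the balance of $w_*$ gives
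\[
\|w_**1_{\mathcal B}\|_1\le
\int|w_*(z)|\,\|1_{\mathcal B+z}-1_{\mathcal B}\|_1\,dz ,
\]
which is $o(|\mathcal B|)$ as the radius grows. Choose the radius $R_0$ so
that it is at most $\uT|\mathcal B|/(16\beta)$. By (\ref{eq:gsmall}), for
$t\ge t_1$,
\[
\int_{\mathcal B}Wf(u)\le2\beta\,\|(W1_{\mathcal B})_+\|_1
\le\tfrac14\uT|\mathcal B| .
\]
The mean of $u$ over $\mathcal B$ is therefore at most
$e^{t_1-t}\|u(t_1)\|+\uT/4$. \qquad
\end{proof}

For a pulse $U$ we now write $r=f(U)$, $b=f'(U)$, $M=\int r$ and
$\Omega=\{U>\uT\}$. Instability of double-pulses for a difference of
exponentials was found in~\cite{LaingTroy,GuoII}. We need the following
general form of it.

\begin{lemma}
\label{lem:gap}
Let $d=1$, and let $w$ be $C^2$ on $[0,\infty)$ with $w''+w'>0$. If $U$ is
linearly stable, then $\Omega$ is an interval.
\end{lemma}
\begin{proof}
Otherwise some point $x_1\notin\Omega$ has points of $\Omega$ on both
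sides. Let $r_1$ and $r_2$ be the parts of $r$ to its left and right. Both
are $C^1$ and nonzero. We have $\int r_2U'=-F(U(x_1))=0$, and
$\langle r_2,w'*r_2\rangle=0$ because $w'$ is odd. Hence
\[
\iint w'(y-x)\,r_1(x)r_2(y)\,dx\,dy=0 .
\]
Take $\xi=U'1_{\{x>x_1\}}$, so that $b\xi=r_2'$. Using $U'=Wr_1'+Wr_2'$,
integrating by parts, and then using the last identity, we get
\[
\int b\xi^2-\langle b\xi,W(b\xi)\rangle=\langle r_2',Wr_1'\rangle
=-\iint(w''+w')(y-x)\,r_1(x)r_2(y)\,dx\,dy<0 .
\]
This contradicts (\ref{eq:stable}). \qquad
\end{proof}

\subsection{Stable pulses are not deeply saturated}

Let $\hat w_*$ be the Fourier transform of $w_*$, and let
$D=k\cdot\nabla_k$. On the line, the substitution $\nu=|k|^{1/2}y$ gives
\[
\hat w_*(k)=\frac{2}{1+k^2}\int_0^1\frac{k^2(1-\nu^4)}{k^2+\nu^4}\,d\nu
=\frac{2|k|^{1/2}}{1+k^2}\int_0^\infty\frac{(1-k^2y^4)_+}{1+y^4}\,dy .
\]
Thus $\hat w_*>0$ for $k\ne0$, and $\hat w_*/|k|^{1/2}$ decreases with
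$|k|$. It follows that
\begin{equation}
\label{eq:symbol1}
D\hat w_*\le\tfrac12\hat w_*\qquad(d=1).
\end{equation}
Also $D\hat w_*$ is bounded, because $xw_*'$ is integrable.

In the plane, $\hat J$ is a multiple of $(1+|k|^2)^{-3/2}$ or of
$e^{-|k|^2/4}$. In either case $\hat J=\int e^{-y|k|^2}d\mu(y)$ for a
finite positive measure $\mu$ on $(0,\infty)$. With
$\varphi(z)=ze^{-z}$,
\[
\hat w_*(k)=\hat J(k/a)-\hat J(k)
=\int d\mu(y)\int_{y/a^2}^{y}\varphi(y'|k|^2)\,\frac{dy'}{y'} .
\]
Again $\hat w_*>0$ for $k\ne0$, and $|k|^j|\nabla^j\hat w_*|$ is bounded
for $j\le2$. In the variable $z=y'|k|^2$ we have $D=2z\,d/dz$ and
$(D^2-2D+4)\varphi=4z(1-z)^2e^{-z}\ge0$. Therefore
\begin{equation}
\label{eq:symbol2}
D\hat w_*\le\hat w_*+\tfrac14(D^2+2D)\hat w_*\qquad(d=2).
\end{equation}

The next lemma combines Derrick's dilation argument~\cite{Derrick} with
stability under shear.

\begin{lemma}
\label{lem:virial}
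Let $\beta$ be large, and let $\eta$ be small enough, depending on
$\beta$. Then every linearly stable pulse satisfies
\begin{equation}
\label{eq:virial}
\int_{\Omega-\Omega}|g|\le\frac1\beta,\qquad
2\int F(U)\le\frac32\int Ur+\frac1\beta\int r^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let
\[
\eta_U=\int_{\Omega-\Omega}
\big(|g|+|x|\,|\nabla g|+(d-1)|x|^2|\nabla^2g|\big)\,dx .
\]
In the plane $\eta_U\le C\eta$ by (\ref{eq:gplane}). On the line,
Lemmas~\ref{lem:bounds} and~\ref{lem:gap} show that $\Omega$ is an
interval of length at most $2R_0$, so $\eta_U\le4R_0\eta$. In both cases
$\eta_U\to0$ with $\eta$, uniformly in $U$. This gives the first
inequality. Below, $\mathcal O$ denotes any quantity bounded in absolute
value by $C\eta_U\int r^2$.

Write $[m]=(2\pi)^{-d}\int m(k)|\hat r(k)|^2dk$. For a symmetric matrix
$B$, let $U_\lambda(x)=U(e^{-\lambda B}x)$. Changing variables gives
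\begin{align*}
E(U_\lambda)={}&e^{\lambda\,{\rm tr}B}
\Big(\int(Ur-F(U))-\tfrac12\big[\hat w_*(e^{-\lambda B}k)\big]\Big)\\
&-\tfrac12e^{2\lambda\,{\rm tr}B}
\iint g\big(e^{\lambda B}(x-y)\big)r(x)r(y)\,dx\,dy .
\end{align*}
By Young's inequality, the last term and its first $d$ derivatives at
$\lambda=0$ are $\mathcal O$. Since $U=Wr$, we also have
$[\hat w_*]=\int Ur+\mathcal O$. The first derivative of $E(U_\lambda)$
vanishes at $\lambda=0$, by (\ref{eq:dE}). For $B$ equal to the identity
this says
\begin{equation}
\label{eq:derrick}
2\int F(U)=\int Ur+\frac1d[D\hat w_*]+\mathcal O .
\end{equation}
On the line, (\ref{eq:symbol1}) now gives the second inequality in
(\ref{eq:virial}).

In the plane, take
$B_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and
$B_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For each
of them the second derivative of $E(U_\lambda)$ at $0$ is nonnegative, by
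(\ref{eq:stable}) with $\xi=B_lx\cdot\nabla U$. Thus
$[(B_lk\cdot\nabla)^2\hat w_*]\le\mathcal O$. Now
\[
(B_1k\cdot\nabla)^2+(B_2k\cdot\nabla)^2=|k|^2\Delta+2D ,
\]
and this equals $D^2+2D$ on radial functions. Hence
$[(D^2+2D)\hat w_*]\le\mathcal O$, and (\ref{eq:symbol2}) gives
$[D\hat w_*]\le\int Ur+\mathcal O$. Inserting this in (\ref{eq:derrick})
completes the proof. \qquad
\end{proof}

When $g=0$ this argument uses no property of the gain other than (F). So
for every such gain, a linearly stable pulse of the balanced networks
(\ref{eq:wline}) and (\ref{eq:wplane}) obeys
$\int F(U)\le\frac34\int Uf(U)$. For a bounded gain, $F(u)/(uf(u))\to1$ as
$u\to\infty$. In these networks, stability itself keeps a pulse out of
deep saturation.

\subsection{Loss of stability for large $\beta$}

\begin{proposition}
\label{prop:unstable}
If $\beta$ is large and {\rm(\ref{eq:gsmall})} holds, then no linearly
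stable pulse satisfies {\rm(\ref{eq:virial})}.
\end{proposition}
\begin{proof}
Suppose that $U$ is such a pulse. We show that high, low and intermediate
inputs together carry less than the total firing rate $M$.

\emph{High inputs.} Put $z=U-\uT$ on $\Omega$. Both factors in
(\ref{eq:gain}) are nondecreasing, so Chebyshev's integral inequality
gives $2F(U)\ge(\alpha z+2\beta)\int_0^zS$. Since
$\alpha z\le\vartheta\beta$ by Lemma~\ref{lem:bounds},
\[
\frac{2F(U)}{Ur}\ge
\frac{2+\vartheta}{1+\vartheta}\cdot\frac{\int_0^zS}{z+\uT}.
\]
The first factor exceeds $3/2$, and the second tends to $1$ as
$z\to\infty$. So there are constants $c_0,u_1>0$ such that
$2F(U)\ge(\frac32+c_0)Ur$ wherever $U\ge u_1$. By (\ref{eq:virial}) and
$r\le2\beta$,
\[
c_0\int_{\{U\ge u_1\}}Ur\le\tfrac32u_1M+2M .
\]
Hence, for a constant $C_1$,
\begin{equation}
\label{eq:mean}
\int Ur\le C_1M,\qquad\int_{\{U\ge4C_1\}}r\le\frac M4 .
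\end{equation}

\emph{Low inputs.} For $\delta>0$ let $\psi=r1_{\{U\le\uT+\delta\}}$ and
$m=\int\psi$. The symmetric form
\[
\mathcal Q(\phi,\chi)=\langle\phi,W\chi\rangle
+\beta^{-1}\langle\phi,\chi\rangle
\]
is nonnegative on $L^2(\Omega)$, by $\hat w_*\ge0$ and the first
inequality in (\ref{eq:virial}). We have $\mathcal Q(\psi,r)\ge\uT m$, and
$\mathcal Q(r,r)\le(C_1+2)M$ by (\ref{eq:mean}). On $\Omega$ we have
$r/b\le S(z)/S'(z)$ and $r\le2\beta S(z)$. Using (\ref{eq:stable}) with
$\xi=\psi/b$ on $\Omega$, we get
\[
\mathcal Q(\psi,\psi)\le\varepsilon(\delta)\,m,\qquad
\varepsilon(\delta)=\sup_{0<z\le\delta}\frac{S(z)}{S'(z)}+2S(\delta).
\]
The Cauchy--Schwarz inequality for $\mathcal Q$ gives
$\uT^2m\le\varepsilon(\delta)(C_1+2)M$. Since $\varepsilon(\delta)\to0$ as
$\delta\to0$, we can fix $\delta$, independently of $\beta$, so that
$m\le M/4$.

\emph{Intermediate inputs.} It follows that the set
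$Y=\{\uT+\delta\le U\le4C_1\}$ satisfies
\begin{equation}
\label{eq:half}
\int_Yr\ge M/2 .
\end{equation}
Tile $\R^d$ by equal cubes $Q$, so small that $w_*(x-y)\ge\frac34w_*(0)$
for $x,y\in Q$. For large $\beta$ we then have $w(x-y)\ge\frac12w_*(0)$,
and (\ref{eq:stable}) with $\xi=1_Q$ gives $\int_Qb\le2/w_*(0)$. On the
larger set $Y'=\{\uT+\delta/2\le U\le4C_1+\delta/2\}$ we have
$b\ge\beta S'(z)\ge c\beta$. Hence
\begin{equation}
\label{eq:cube}
|Y'\cap Q|\le C/\beta,\qquad\int_{Y\cap Q}r\le C .
\end{equation}

Let $\Lambda_Q=\sup_Q|\nabla U|$. If $x\in Y\cap Q$, then $Y'$ contains
all points of $Q$ within $\delta/(2\Lambda_Q)$ of $x$. For large $\beta$,
(\ref{eq:cube}) therefore forces $\Lambda_Q\ge c\beta^{1/d}$. On the other
hand $\nabla U=\nabla w*r$, so (W) for $w_*$ and (\ref{eq:gsmall}) give
$\sum_Q\Lambda_Q\le CM$. Thus at most $C\beta^{-1/d}M$ cubes meet $Y$, and
$\int_Yr\le C\beta^{-1/d}M$ by (\ref{eq:cube}). For large $\beta$ this
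contradicts (\ref{eq:half}). \qquad
\end{proof}

\subsection{Unbounded growth}

\emph{Proof of Theorems~{\rm\ref{th:line}} and~{\rm\ref{th:plane}}.}
By Lemma~\ref{lem:virial} and Proposition~\ref{prop:unstable}, every pulse
is unstable. Fix any $u_0\in X$ with $\max u_0>\uT$, and put
$S_0=S(u_0-\uT)$. Since $|g|\le1/\beta$,
\[
E(u_0)=-\tfrac12\beta^2\langle S_0,w_**S_0\rangle+O(\beta).
\]
This is negative for large $\beta$, because $\hat w_*>0$ away from $0$. So
the open set $\{E<0\}$ is not empty. Its cues do not die out, since $E$ is
nonincreasing in time and vanishes near $u=0$. This proves (a). Part (b)
follows from Lemma~\ref{lem:bounds}.

By (a) and Theorem~\ref{th:resolution}(c), the cues that resolve into
pulses form a thin set. In a regular network every other cue dies out or
has $M(u(t))\to\infty$, by Theorem~\ref{th:resolution}(b). For large $t$,
part (b) gives $\mathcal N(t)\ge M(u(t))/(4\beta R_0)$ on the line. In the
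plane it shows that $\{u>\uT\}$ has area at least $M(u(t))/(2\beta)$. This
proves (c). \qquad\endproof

\emph{Proof of Corollary~{\rm\ref{cor:examples}}.}
For $0<\epsilon<1$ let
\[
w(x)=\int_\epsilon^1\big(e^{-|x|}-\nu^2e^{-\nu^2|x|}\big)\,d\nu
-K\epsilon\,e^{-\epsilon|x|}.
\]
This function decays exponentially. It has $\int w=-2K$ and
$\int w_+<2$, so $\int w_->K\int w_+$. For $x\ge0$,
\[
w''+w'=\int_\epsilon^1\nu^4(1-\nu^2)e^{-\nu^2x}\,d\nu
+K\epsilon^2(1-\epsilon)e^{-\epsilon x}>0 .
\]
The difference $g=w-w_*$ satisfies
\[
\|g_+\|_1\le2\epsilon,\qquad|g|\le(K+2)\epsilon,\qquad
(1+|x|)^{3/2}|g'|\le C(K+1)\epsilon^{1/2}.
\]
For small $\epsilon$ we therefore have $w(0)>0$, and (\ref{eq:gline})
holds strictly. With a small enough probe, every $w_s$ still satisfies the
hypotheses of Theorem~\ref{th:line}, is positive at $0$, has negative
integral, and has the required ratio. By Theorem~\ref{th:resolution}(a),
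the network is regular for almost every $s$. Finally, $e^xw_s'$ is
strictly increasing on $[0,\infty)$, so $w_s'$ changes sign at most once
there. Since $w_s$ starts positive, has negative integral and tends to
zero, it is a Mexican Hat. \qquad\endproof

\section{Discussion}
\label{sec:discussion}

For a smooth gain with a threshold and a generic symmetric connection
function, the standing pulses account for every persistent state whose
total firing rate does not diverge. Such activity becomes a finite sum of
pulses, and for almost every cue these pulses have no growing mode. This
justifies studying working memory through the existence and linear
stability of pulses, provided that the total firing rate can be bounded.

The sign of $\int w$ does not supply that bound. Dominant inhibition rules
out a uniformly active state, and in our examples each pulse has bounded
width and height. Yet the number of pulses grows without limit. With a
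Mexican Hat a neuron can only be recruited within excitatory range of
existing activity, so the new pulses descend from the cue. A sufficient
remedy is inhibition that is deep compared with the excitation. The shape
of the gain also matters. With the gain $\beta\Theta(u-\uT)$ and the same
Mexican Hats, Amari's theorem gives a stable pulse. Any fixed sigmoid $S$
of the kind used here, however steep, leaves no stable pulse in our
examples once $\beta$ is large enough.

Several questions remain. Our results need a smooth gain, so they do not
cover the exact jump in (\ref{eq:GC}). We prove regularity for almost
every connection function but do not verify it for a specified one.
Without regularity, the networks of Section~\ref{sec:replication} still
have no stable pulse, and almost no cue resolves into pulses. We give no
numerical value for the required size of $\beta$ and no rate of growth for
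$\mathcal N(t)$, and we do not describe the individual splitting events.
Finally, for the connection function in (\ref{eq:GC}) on the line, we do
not know whether $A\le a$ and a small slope confine the activity outside
the range of Theorem~\ref{th:confine}.

\end{document}
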